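# A counterexample to the subexponential permuted codes conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of testing whether $T$ words of $\mathbb F_q^n$ are uniform, or are noisy codewords whose positions, and whose alphabet at each position, have been secretly permuted. This problem underlies recent undetectable watermarks for language models. Christ, Golowich, Gunn, Moitra and Wichs conjectured that it is hard for every linear code of dual distance $n^{\Omega(1)}$ at any constant noise rate, and proposed that hardness extends to time $\exp(n^c)$. We disprove this subexponential form. For every $\varepsilon>0$, we construct codes of dual distance $n^{\Omega(1)}$ that are detected, at every constant noise rate below one, from $(\log n)^{1+\varepsilon}$ samples in time $\exp((\log n)^{1+\varepsilon})$. For these instances, polynomials of degree $n^{\Omega(1)}$ and statistical query algorithms of complexity $\exp(n^{\Omega(1)})$ fail. The running time becomes polynomial if either the noise rate is lowered to $(\log n)^{-\varepsilon}$ or the dual distance is lowered to $n^{\Omega(1/(\log\log n)^2)}$. Our test only looks at which samples agree at each position. It converts these agreements into subspaces of an irreducible representation of the symmetric group, and then combines the subspaces by linear algebra.

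## 1 Introduction

A watermark for a generative model is undetectable when no efficient observer without the key can tell watermarked outputs from ordinary ones [8]. Robust undetectable watermarks are built from pseudorandom codes [7, 12]. Their guarantees therefore rest on the hardness of testing a noisy planted distribution against the uniform one. This paper concerns the testing problem behind the constructions of [6], and the general principle that was put forward to justify its hardness.

### 1.1 Pseudorandom codes and permuted codes

**Pseudorandom codes.** The first constructions hide structures that involve $O(\log n)$ of the $n$ positions, so that exhaustive search detects them in time $n^{O(\log n)}$. Christ, Golowich, Gunn, Moitra and Wichs [6] single out subexponential security as arguably the main open question on these codes, and they propose the following candidate.

**Permuted codes.** Fix a linear code $C\subset\mathbb F_q^n$. The key consists of a random permutation of the positions and, for each position, a random permutation of $\mathbb F_q$. To draw a sample, one applies the key to a uniform codeword and resamples each symbol with probability $\eta$. Given the key, this is a latent class model: a mixture of product distributions, one for each codeword.

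The *general permuted codes conjecture* [6, Conjecture 3.1] asserts that these samples are computationally indistinguishable from uniform words whenever $\eta$ is constant and $C$ has dual distance $n^{\Omega(1)}$. It is stated for all such codes because no counterexample was known. Its authors add that it plausibly holds in a *subexponential form*: for some $c>0$, tests running in time $2^{n^c}$ have negligible advantage [6, Section 1.1].

### 1.2 Evidence of hardness and known tests

**Low-degree polynomials and statistical queries.** If $C$ has dual distance $d$, any $d-1$ symbols of a sample are independent and uniform. Polynomials of degree less than $d$ are then useless, and statistical query algorithms need complexity $\exp(\Omega(d))$; see Lemma 1. The problem also has the two features under which such bounds are commonly taken to predict hardness [15], namely constant noise and a large symmetry group. Further evidence is given in [6]. The conjecture follows from the permuted puzzles conjecture [1, 3, 4], and it holds statistically for some $T=\Omega(\log n)$ samples over alphabets of constant size.

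**Known tests.** The conjecture fails if any one of its three randomizations is removed [6, Table 1]. Without noise, an incidence matrix has deficient rank [1, 3]. Without alphabet permutations, a constant number of noisy Reed–Solomon codewords can be detected [6, Theorem 4.5]. Without the permutation of positions, a decoder can be used.

None of these tests applies when all three are present. For the full model, Liu and Sakzad [17] analyze a test that counts agreements between two Reed–Solomon samples. It needs $2^{\Theta(k\log k)}$ samples for a code of dimension $k$, which is consistent with subexponential hardness. Two questions remain:

- *Does polynomial dual distance guarantee subexponential hardness?*
- *How close to the conjectured regime can a polynomial-time test succeed?*

### 1.3 Our contribution

We answer the first question negatively. The table summarizes our results, in which $\varepsilon>0$ is arbitrary.

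| | Noise | Dual distance | Running time |
|---|---|---|---|
| Theorem 1 | any constant $\eta<1$ | $n^{\Omega(1)}$ | $\exp((\log n)^{1+\varepsilon})$ |
| Theorem 2(i) | $(\log n)^{-\varepsilon}$ | $n^{\Omega(1)}$ | polynomial |
| Theorem 2(ii) | any constant $\eta<1$ | $n^{\Omega(1/(\log\log n)^2)}$ | polynomial |
| Theorem 3 | erasures, any constant rate below $1$ | $n^{\Omega(1)}$ | $n^{O(\log\log n)}$ |

By Theorem 1, polynomial dual distance does not even guarantee hardness against time $n^{\log n}$. By Theorem 2, the polynomial-time conjecture becomes false if either its noise hypothesis or its distance hypothesis is slightly weakened. We do not refute the polynomial-time conjecture itself, nor the Reed–Solomon instances on which the watermarks of [6] are built; see Section 4.

The main obstacle is that the alphabet permutations destroy all algebraic information at a position, except for which samples agree there. We use about $\sqrt{q\log n}$ samples, so that each position shows about $\log n$ agreements. Each correct agreement is a linear equation on the hidden symbols. After a polynomial lift, these equations confine the hidden column to a subspace of relative dimension at most $1/(2n)$, even if most of the agreements are due to noise.

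These subspaces may intersect under the null distribution too, so the presence of a linear dependence proves nothing. We instead take sums and intersections repeatedly. When the lift is an irreducible representation of the symmetric group, this process reaches zero under the null distribution. Under the planted distribution it does not, provided that a high Schur power of $C$ has small dimension. Finally, we show that randomly punctured Reed–Muller codes combine this property with polynomial dual distance over an alphabet of polylogarithmic size.

### 1.4 Other related works

**Limits of low-degree predictions.** Counterexamples to versions of the low-degree conjecture appear in [14, 5, 18]. The closest to our work is that of Mao [18], who applies a rank test to a monomial lift and builds his instances from randomly punctured subcodes of binary Reed–Muller codes. We also use a polynomial lift and random puncturing. His codes have polylogarithmic dual distance, his noise rate is a small constant, and alphabet permutations play no role over $\mathbb F_2$. Reed–Muller structure also yields easy instances of noisy $k$-XOR [2].

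**Algebraic techniques.** Small Schur powers are a classical weakness in code-based cryptography [10], and monomial lifts serve in [9] to recover curves from noisy points. Lemma 4 is the standard uniqueness argument behind Harder–Narasimhan filtrations [13]. Our bound on the dual distance uses finite-degree closures, as studied by Nie and Wang [20], and a matroid partition step in the spirit of Nagel and Trok [19].

### 1.5 Organization of the manuscript

Section 2 contains the model and the theorems, and Section 3 describes the codes. Section 4 discusses the scope of the results. The test is presented in Section 5, which ends with the proof of Theorem 1. Section 6 proves Theorems 2 and 3. The remaining proofs are in the appendix.

### 1.6 Notation

**Numbers.** We write $[n]=\{1,\dots,n\}$. Logarithms are natural unless a base is shown, and $q$ is always a prime. Limits are taken as $q\to\infty$. Implicit constants may depend on $\varepsilon$ and, when it is fixed, on $\eta$.

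**Codes.** The dual distance $d(C)$ is the least weight of a nonzero word of $C^\perp$. Equivalently, it is the least size of a set $I$ such that the restriction $C\to\mathbb F_q^I$ is not onto. The Schur power $C^{*s}$ is the span of all coordinatewise products of $s$ codewords.

## 2 Model and main results

Let $C\subset\mathbb F_q^n$ be a linear code. Draw independently and uniformly a permutation $\sigma$ of $[n]$, permutations $\pi_1,\dots,\pi_n$ of $\mathbb F_q$, and codewords $c_1,\dots,c_T$. We observe the $T\times n$ matrix $Y$ given, independently over its entries, by
$$
Y_{aj}=\begin{cases}\pi_j(c_{a,\sigma(j)})&\text{with probability }1-\eta,\\ \text{a uniform element of }\mathbb F_q&\text{with probability }\eta.\end{cases}
$$
The rows of $Y$ are the samples. Let $\mathbb P$ be the law of this experiment, and let $\mathbb Q$ be the uniform distribution on $\mathbb F_q^{T\times n}$. We write $y_j$ for the $j$-th column of $Y$, and $x_j=(c_{a,\sigma(j)})_{a\le T}$ for the corresponding *hidden column*. If $d(C)\ge2$, each of $x_j$ and $y_j$ is uniform on $\mathbb F_q^T$.

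In the *erasure model*, a corrupted entry is replaced by a symbol $\perp$. The null distribution $\mathbb Q$ is then that of a uniform matrix with the same erasure mechanism.

The *risk* of a test is the sum of its error probabilities under $\mathbb P$ and $\mathbb Q$. The following routine lemma records the lower bounds that dual distance provides.

**Lemma 1.** *Let $d=d(C)$, let $P_{\rm key}$ be the law of one sample given $(\sigma,\pi_1,\dots,\pi_n)$, and let $P_0$ be uniform on $\mathbb F_q^n$. Under $P_{\rm key}$, any $d-1$ symbols are independent and uniform. Moreover, for every $\varphi:\mathbb F_q^n\to[-1,1]$,*
$$
\mathbb E_{\rm key}\big[(\mathbb E_{P_{\rm key}}\varphi-\mathbb E_{P_0}\varphi)^2\big]\le(1-\eta)^{2d}.
$$
*Hence $k$ statistical queries of tolerance $\tau$ achieve advantage at most $k\tau^{-2}(1-\eta)^{2d}$.*

Our main result shows that these bounds can be far from the true complexity.

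**Theorem 1.** *Let $\varepsilon\in(0,1]$. For all large primes $q$, there is a linear code $C_q\subset\mathbb F_q^n$, with $n=n(q)$, such that*
$$
q\le(\log n)^{1+\varepsilon},\qquad d(C_q)\ge n^{\varepsilon^2/625},
$$
*and the following holds. For every fixed $\eta<1$, a deterministic test using $T\le(\log n)^{1+\varepsilon}$ samples and time $\exp((\log n)^{1+\varepsilon})$ has risk $o(1)$.*

The lengths are given in Lemma 3. By Bertrand's postulate, for every large security parameter $\lambda$, one of them lies between $\lambda$ and $\lambda^{O(1)}$. The family therefore satisfies the hypotheses of [6, Conjecture 3.1], and the subexponential form fails for every $c>0$.

**Theorem 2.** *A deterministic polynomial-time test has risk $o(1)$ in each of the following cases.*

*(i) The codes are those of Theorem 1, $\eta\le(\log n)^{-\varepsilon}$, and $T$ is a suitable polylogarithmic function of $n$.*

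*(ii) The rate $\eta<1$ is any fixed constant, and the codes belong to a suitable family with*
$$
q=O(\log n),\qquad d(C)\ge n^{1/(2(\log\log n)^2)} .
$$
*In this case the test uses $O(\log n)$ samples.*

The erasure form of the conjecture is equivalent to the general permuted puzzles conjecture [6, Section 3.1]. For this form we obtain a faster test.

**Theorem 3.** *In the erasure model, for the codes of Theorem 1 and every fixed $\eta<1$, a deterministic test using $O(q)$ samples and time $n^{O(\log\log n)}$ has risk $o(1)$.*

None of these tests needs a description of the code.

## 3 Definition and properties of the codes

### 3.1 Definition

Fix integers $t\ge3$, $u\ge1$ and $2\le b\le q$, and set
$$
m=tu,\qquad n=q^{m-2u}.
$$
Draw $p_1,\dots,p_n$ uniformly without replacement from $\mathbb F_q^m$. We define
$$
C(q,t,u,b)=\big\{(f(p_1),\dots,f(p_n)):\ f\in\mathbb F_q[Z_1,\dots,Z_m],\ \deg f\le 2mb\big\}.
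$$

**Intuition.** Schur powers of this code grow slowly, because degrees add under multiplication. If all points of $\mathbb F_q^m$ were kept, the dual distance would be small, since $2mb+2$ collinear points are already dependent. More generally, a short dependence forces many points into a small set determined by a few of them. Such configurations disappear when only a fraction $q^{-2u}$ of the points is kept.

### 3.2 Properties

The next lemma is proved in Appendix C.

**Lemma 2.** *The code $C=C(q,t,u,b)$ satisfies $\dim C^{*s}\le(7sb)^m$ for every $s\ge1$. With probability at least $1-2q^{-2u}$, it also satisfies $d(C)\ge b^u/2$.*

From now on, the points are fixed so that the bound on $d(C)$ holds. The codes of Theorem 1 are $C_q=C(q,t,u,b)$ with
$$
t=\lceil24/\varepsilon\rceil,\qquad\gamma=1/t,\qquad u=\lceil q^{1-10\gamma}\rceil,\qquad b=\lceil q^\gamma\rceil. \tag{1}
$$

**Lemma 3.** *For large $q$, the code $C_q$ has the following properties.*

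*(a) $\log n\asymp q^{1-10\gamma}\log q$ and $q\le(\log n)^{1+\varepsilon}$.*

*(b) $d(C_q)\ge n^{\varepsilon^2/625}$.*

*(c) $\dim C_q^{*s}\le nq^{-u}$ whenever $s\le q^{1-4\gamma}/14$.*

*Proof.* We have $\log n=(t-2)u\log q\ge q^{1-10\gamma}\ge q^{1-\varepsilon/2}$. Since $(1-\varepsilon/2)(1+\varepsilon)\ge1$, this gives (a).

For (b), we have $b^u/2\ge n^{1/(t(t-2))}/2\ge n^{1/t^2}$ for large $q$, and $t\le25/\varepsilon$.

For (c), $b\le2q^\gamma$ gives $(7sb)^m\le q^{(1-3\gamma)m}=q^{m-3u}$. ∎

## 4 Discussion

**The polynomial-time conjecture.** The case of polynomial time, constant noise and polynomial dual distance remains open. Our argument stops short of it for the following reason. The test of Theorem 1 runs in time $\exp(O(T))$, and it uses a Schur power of order $s\asymp T\asymp\sqrt{q\log n}$. Lemma 2 is useful only if $sb<q$, which forces $T\gtrsim b\log n$. Polynomial time thus requires a bounded $b$, whereas our bound gives polynomial dual distance only when $b$ is a power of $q$.

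**Reed–Solomon and binary codes.** The edit-robust constructions of [6] use Reed–Solomon and folded Reed–Solomon codes. Their alphabets have size at least about $n$, so our results do not apply to them. Our results do not apply to alphabets of constant size either. What we show is that the subexponential security of a particular code cannot be inferred from dual distance alone. Proposition 2 below identifies an additional parameter to check, the growth of the Schur powers.

## 5 Proof organization for Theorem 1

We first describe a general test, which we call the sieve, and reduce its analysis to properties of a single column. We then choose the space of polynomials on which it operates.

### 5.1 The sieve

Let $W\ne0$ be a space of homogeneous polynomials of degree $s$ in $\mathbb F_q[X_1,\dots,X_T]$. Assume that $W$ is stable under permutations of the variables, and irreducible as a representation of $S_T$ over $\mathbb F_q$. Let $V$ be its dual space, which is also irreducible, and let $M=\dim V$. For $x\in\mathbb F_q^T$, let $\mathrm{ev}(x)\in V$ be the evaluation at $x$.

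A *list map* assigns a subspace $U(y)\subset V$ to each possible column $y$. It should be thought of as a set of candidates for the evaluation at the hidden column. The map is *equivariant* if $U(\tau y)=\tau U(y)$ for all $\tau\in S_T$.

Set $L=\lceil\log_2(Mn)\rceil$, and fix disjoint sets $J_1,\dots,J_L\subset[n-1]$ of size $\lfloor(n-1)/L\rfloor$. The sieve computes
$$
N_0=V,\qquad N_k=\sum_{j\in J_k}\big(U(y_j)\cap N_{k-1}\big),\quad k=1,\dots,L. \tag{2}
$$
It outputs "planted" if $N_L\ne0$, and "uniform" otherwise.

We have no explicit description of the spaces $N_k$. The next lemma makes one unnecessary, as it holds for every subspace.

**Lemma 4.** *Let $V$ be an irreducible representation of a finite group over $\mathbb F_q$. Let $U$ be a random subspace of $V$ whose law is invariant under the group. Then, for every subspace $N\subset V$,*
$$
\mathbb E\dim(U\cap N)\le\frac{\mathbb E\dim U}{\dim V}\,\dim N .
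$$

**Proposition 1.** *Consider either noise model. Assume that the list map is equivariant and that $\dim U(y)\le M/(2n)$ for all $y$. Then $\mathbb Q[N_L\ne0]\le1/n$, and*
$$
\mathbb P[N_L=0]\le\mathbb P[\mathrm{ev}(x_n)=0]+\mathbb P[\mathrm{ev}(x_n)\notin U(y_n)]+\frac{L^2\dim C^{*s}}{n}.
$$

Both statements are proved in Appendix A.

### 5.2 Specht polynomials and agreements

Let $\lambda$ be a Young diagram with $T$ cells. For a filling of its cells by $1,\dots,T$, form the product of the differences $X_a-X_{a'}$ over all pairs $a<a'$ that lie in a common column. Let $W_\lambda$ be the span of these products over $\mathbb F_q$. This is the polynomial realization of the Specht module of shape $\lambda$. We use the following classical facts [16, Sections 4, 8, 11, 20 and 23].

**Lemma 5.** *The products associated with standard tableaux form a basis of $W_\lambda$, whose dimension is therefore given by the hook length formula. The representation $W_\lambda$ is irreducible in each of the following cases:*

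*(a) $q>T$;*

*(b) $\lambda=(T-s,s)$ with $T>2s$, and $q$ divides no hook length in the first $s$ columns.*

For a partition $\mathcal P$ of $[T]$ and $f\in W$, let $f|_{\mathcal P}$ be the polynomial obtained by identifying the variables within each block. Let $V_{\mathcal P}\subset V$ be the annihilator of $\{f\in W:f|_{\mathcal P}=0\}$. Then
$$
\dim V_{\mathcal P}=\dim\{f|_{\mathcal P}:f\in W\},\qquad \mathrm{ev}(x)\in V_{\mathcal P}\ \text{ if $x$ is constant on each block of }\mathcal P. \tag{3}
$$

Now fix $\eta<1$ and set
$$
\alpha=1-\eta,\qquad A=\lceil64/\alpha^2\rceil,\qquad g=2^{A+4},\qquad\kappa=\lceil\log n\rceil. \tag{4}
$$
Let $T$ be the smallest multiple of $g$ such that $T^2\ge Aq\kappa$. We take $W=W_\lambda$, where $\lambda$ is the rectangle with $g$ rows and $T/g$ columns. Its elements have total degree $s=T(g-1)/2$, and degree at most $g-1$ in each variable.

An *agreement* of $y$ is a pair $\{a,a'\}$ of distinct rows with $y_a=y_{a'}$. If $y$ has more than $A\kappa$ agreements, we set $U(y)=0$. Otherwise, we set
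$$
U(y)=\sum_{\mathcal P}V_{\mathcal P}, \tag{5}
$$
where $\mathcal P$ ranges over the partitions made of $\kappa$ disjoint agreements of $y$ and of singletons. This list map is equivariant.

The next two lemmas, proved in Appendix B, show that the lists are small and usually correct. Both concern a sequence of codes such that
$$
d(C)\ge2,\qquad q=n^{o(1)},\qquad T<q. \tag{6}
$$

**Lemma 6.** *Under (6), for large $q$, we have $\dim U(y)\le M/(2n)$ for every $y$.*

**Lemma 7.** *Under (6), with $\mathbb P$-probability $1-o(1)$, the vector $\mathrm{ev}(x_n)$ is nonzero and belongs to $U(y_n)$.*

They yield a criterion that applies to arbitrary codes.

**Proposition 2.** *Fix $\eta<1$. If a sequence of codes satisfies (6) and $q^2\dim C^{*s}=o(n)$, then the sieve with the lists (5) has risk $o(1)$ and runs in time $\exp(O(T))$.*

*Proof.* Since $T<q$, the space $W$ is irreducible by Lemma 5(a). We also have $\log n\le\kappa\le T^2/q\le T$ and $M\le g^T$, so that $L=O(T)=O(q)$. The bound on the risk now follows from Proposition 1 and Lemmas 6 and 7.

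The standard basis of $W$ can be expanded over at most $g^T$ monomials. Each sum (5) has at most $2^{A\kappa}$ terms, and there are $n\le e^T$ columns. Gaussian elimination therefore computes (2) in time $\exp(O(T))$. ∎

### 5.3 Proof of Theorem 1

Take the codes (1). Lemma 3(a,b) gives the stated bounds on $q$ and $d(C_q)$. It also gives
$$
T\asymp s\asymp\sqrt{q\log n}\asymp q^{1-5\gamma}\sqrt{\log q}.
$$
Thus (6) holds for large $q$, and Lemma 3(c) applies. We get $q^2\dim C_q^{*s}\le nq^{2-u}=o(n)$, so the risk tends to zero by Proposition 2.

Since $T=o(q)$, the number of samples is eventually at most $q$ and the running time at most $e^q$. The inequality $q\le(\log n)^{1+\varepsilon}$ concludes the proof. ∎

## 6 Faster tests

### 6.1 Proof of Theorem 2(ii)

Keep the constants (4), and let $\delta=A^{-1}(210g)^{-2}$. Consider $C=C(q,t,u,2)$ with
$$
t=\lceil\log q\rceil,\qquad u=\lfloor\delta q/t^2\rfloor .
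$$
Then $\log n=(t-2)u\log q\sim\delta q$ and $u\sim\log n/(\log\log n)^2$. By Lemma 2, for large $q$,
$$
d(C)\ge2^{u-1}\ge n^{1/(2(\log\log n)^2)}.
$$

We have $T\sim\sqrt{A\delta}\,q$. For large $q$, it follows that (6) holds and that $s\le q/210$. Lemma 2 then gives $\dim C^{*s}\le(14s)^m\le(q/15)^m$.

On the other hand, $q^{2u}\le e^{2m}$, so that $n\ge(q/e^2)^m$. Hence $\dim C^{*s}\le2^{-m}n$, where $m\asymp q/\log q$. Proposition 2 applies, and its running time is polynomial because $T=O(\log n)$. ∎

### 6.2 Two-row diagrams

The remaining results use more than $q$ samples, and we take $W=W_{(T-s,s)}$. This space is spanned by the products of $s$ differences $X_a-X_{a'}$ over disjoint pairs.

**Lemma 8.** *Assume that $s+1<q$, $T\ge4s$ and $T\equiv2s\pmod q$. Then:*

*(a) $W$ is irreducible;*

*(b) if $\mathcal P$ has at most $D$ blocks and $D+s\le T$, then $\dim V_{\mathcal P}\le2M\big((D+s)/T\big)^s$;*

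*(c) for $x$ uniform on $\mathbb F_q^T$, the probability that $\mathrm{ev}(x)=0$ is at most $2/q$.*

*Proof.* The hook lengths in column $i\le s$ are $s+1-i$ and $T-s+2-i$. Modulo $q$, they lie in $\{1,\dots,s+1\}$. Lemma 5(b) gives (a).

For (b), we have $M=\binom Ts-\binom T{s-1}\ge\frac12\binom Ts$. By (3), $\dim V_{\mathcal P}$ is at most the number of monomials of degree $s$ in $D$ variables. This number is at most $\binom{D+s}s\le\binom Ts\big((D+s)/T\big)^s$.

For (c), fix $2s$ disjoint pairs of rows. If $\mathrm{ev}(x)=0$, more than $s$ of them are agreements of $x$. Their expected number is $2s/q$, and Markov's inequality concludes. ∎

For $E\subset[T]$, let $\mathcal P(y,E)$ be the partition whose blocks are the singletons of $E$ and the level sets of $y$ on $[T]\setminus E$. In both applications below, $y$ takes values in $\mathbb F_q$ outside $E$, so there are at most $q+|E|$ blocks. Since $\pi_n$ is injective, (3) gives
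$$
\mathrm{ev}(x_n)\in V_{\mathcal P(y_n,E)}\quad\text{whenever $E$ contains all corrupted rows of column }n. \tag{7}
$$

### 6.3 Proof of Theorem 2(i)

Take the codes (1) and $s=4mt$. Let $T$ be the smallest integer at least $q^{1+\gamma}$ with $T\equiv2s\pmod q$. Since $s\asymp m\asymp q^{1-10\gamma}$, Lemmas 3(c) and 8 apply for large $q$, and $T\le2q^{1+\gamma}\le q^2$.

We use the equivariant list map
$$
U(y)=\sum_{|E|=m}V_{\mathcal P(y,E)}.
$$
As $q+m+s\le3q\le T$, Lemma 8(b) gives, for large $q$,
$$
\frac{\dim U(y)}M\le2T^m\Big(\frac{3q}T\Big)^s\le2\big(3^{4t}q^{-2}\big)^m\le q^{-m}\le\frac1{2n}.
$$

Since $\log n\ge q^{1/2}$, we have $\eta\le q^{-\varepsilon/2}\le q^{-12\gamma}$. The expected number of corrupted rows in a column is thus at most $2q^{1-11\gamma}=o(m)$. By Markov's inequality and (7), $\mathrm{ev}(x_n)\in U(y_n)$ with probability $1-o(1)$.

Finally, $M\le T^s\le q^{8mt}=n^{O(1)}$. Hence $L=O(\log n)$, and $L^2\dim C_q^{*s}/n\le L^2q^{-u}\to0$. By Proposition 1 and Lemma 8(c), the risk is $o(1)$. The numbers of monomials and of sets $E$ are at most $T^s$, so the running time is polynomial. ∎

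### 6.4 Proof of Theorem 3

Take the codes (1), $\alpha=1-\eta$ and $s=\lceil(2/\alpha)\log(4n)\rceil$. Let $T$ be the smallest integer at least $8q/\alpha$ with $T\equiv2s\pmod q$. Since $s=O(q^{1-10\gamma}\log q)$, Lemmas 3(c) and 8 apply for large $q$.

Let $E(y)$ be the set of erased rows of $y$. We set $U(y)=V_{\mathcal P(y,E(y))}$ if $|E(y)|\le(1-3\alpha/4)T$, and $U(y)=0$ otherwise. This map is equivariant. In the first case $q+|E(y)|+s\le(1-\alpha/2)T$, so Lemma 8(b) gives
$$
\dim U(y)/M\le2e^{-\alpha s/2}\le1/(2n).
$$

The number of erasures in a column is binomial with mean $(1-\alpha)T$, so the first case occurs with probability $1-o(1)$. When it does, $\mathrm{ev}(x_n)\in U(y_n)$ by (7).

Moreover $L=O(\log n\cdot\log q)$, so $L^2q^{-u}\to0$. By Proposition 1 and Lemma 8(c), the risk is $o(1)$. The running time is polynomial in $n$ and in $T^s=n^{O(\log\log n)}$. ∎

## A Proofs for the sieve

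**Proof of Lemma 4.** Let $\Phi(N)=\mathbb E\dim(U\cap N)$. For subspaces $N$ and $N'$, the space $U\cap(N+N')$ contains $(U\cap N)+(U\cap N')$. Taking dimensions and expectations yields
$$
\Phi(N)+\Phi(N')\le\Phi(N+N')+\Phi(N\cap N').
$$

Let $\rho$ be the maximum of $\Phi(N)/\dim N$ over nonzero subspaces, and set $\Psi(N)=\Phi(N)-\rho\dim N$. Then $\Psi\le0$, and $\Psi$ satisfies the same inequality as $\Phi$. Consequently, $\Psi(N)=\Psi(N')=0$ implies $\Psi(N+N')=0$.

There is therefore a unique largest subspace $N^*$ with $\Psi(N^*)=0$, and it is nonzero. The function $\Psi$ is invariant under the group, so $N^*$ is stable under the group. Irreducibility gives $N^*=V$, that is, $\rho=\mathbb E\dim U/\dim V$. ∎

**Proof of Proposition 1.**

*Null distribution.* Under $\mathbb Q$, the columns are independent, and the law of each column is invariant under $S_T$. The space $N_{k-1}$ depends only on the columns in $J_1,\dots,J_{k-1}$. By Lemma 4,
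$$
\mathbb E[\dim N_k\mid N_{k-1}]\le\frac{|J_k|}{2n}\dim N_{k-1}\le\frac12\dim N_{k-1}.
$$
Hence $\mathbb Q[N_L\ne0]\le\mathbb E\dim N_L\le2^{-L}M\le1/n$.

*Planted distribution.* Write $z_j=\mathrm{ev}(x_j)$ and $R=\dim C^{*s}$. For each $f\in W$, the vector $(f(x_j))_{j\le n}$ is a word of $C^{*s}$ with its positions permuted by $\sigma$. Thus $z_1,\dots,z_n$ span a space of dimension at most $R$.

Fix $k$ and let $J=J_k\cup\{n\}$. For $j\in J$, let $\mathcal E_{k,j}$ be the event that
$$
z_j\in U(y_j)\cap N_{k-1}\qquad\text{and}\qquad z_j\notin\sum_{j'\in J\setminus\{j\}}\big(U(y_{j'})\cap N_{k-1}\big).
$$
The vectors $z_j$ for which $\mathcal E_{k,j}$ occurs are linearly independent, because each lies outside a space that contains the others. At most $R$ of these events therefore occur.

The pairs $(x_j,y_j)$ are exchangeable, since $\sigma$ is uniform and the alphabet permutations and the noise are i.i.d. across positions. Permuting the indices in $J$ leaves $N_{k-1}$ unchanged. The events $\mathcal E_{k,j}$, $j\in J$, thus have the same probability, and
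$$
\mathbb P[\mathcal E_{k,n}]\le R/|J|\le LR/n .
$$

Suppose that $0\ne z_n\in U(y_n)$ and that none of $\mathcal E_{1,n},\dots,\mathcal E_{L,n}$ occurs. For $j=n$, the sum in the definition of $\mathcal E_{k,j}$ is exactly $N_k$. Hence $z_n\in N_{k-1}$ implies $z_n\in N_k$. By induction $z_n\in N_L$, so that $N_L\ne0$. A union bound gives the result. ∎

## B Proofs for the lists of agreements

**Proof of Lemma 6.** Let $\ell=T/g$. For the rectangle with $g$ rows and $\ell$ columns, the hook length formula reads
$$
M=T!\prod_{i=0}^{g-1}\frac{i!}{(\ell+i)!}=\frac{T!}{(\ell!)^g}\prod_{i=0}^{g-1}\binom{\ell+i}i^{-1}.
$$
The first factor on the right is the largest of at most $(T+1)^g$ multinomial coefficients whose sum is $g^T$. Also $\binom{\ell+i}i\le(T+1)^i$. Therefore $M\ge g^T(T+1)^{-g^2}$.

Let $\mathcal P$ consist of $\kappa$ pairs and of singletons. In $f|_{\mathcal P}$, a merged variable has degree at most $2g-2$, and any other variable has degree at most $g-1$. By (3),
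$$
\dim V_{\mathcal P}\le(2g)^\kappa g^{T-2\kappa}=(2/g)^\kappa g^T .
$$

The sum (5) has at most $2^{A\kappa}$ terms, and $g=2^{A+4}$. We obtain
$$
\dim U(y)\le8^{-\kappa}g^T\le n^{-2}(T+1)^{g^2}M .
$$
Since $g$ is fixed and $T<q=n^{o(1)}$, this is at most $M/(2n)$ for large $q$. ∎

**Proof of Lemma 7.** Recall that $x_n$ and $y_n$ are each uniform on $\mathbb F_q^T$.

*Step 1: the evaluation is nonzero.* Suppose that no value occurs more than $T/g$ times in $x_n$. Sort the rows by value, and deal them cyclically into $T/g$ groups of size $g$. The values within each group are distinct. Using these groups as the columns of a filling gives a polynomial of $W$ that does not vanish at $x_n$.

If some value occurs more than $T/g$ times, then $x_n$ has at least $T^2/(2g^2)$ agreements. The expected number of agreements is at most $T^2/(2q)$, so this has probability at most $g^2/q$.

*Step 2: there are not too many agreements.* The agreement indicators of $y_n$ are pairwise independent. Their sum has mean and variance at most $T^2/(2q)=(1+o(1))A\kappa/2$. By Chebyshev's inequality, it exceeds $A\kappa$ with probability $O(1/\kappa)$.

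*Step 3: there are enough correct agreements.* Let $h=\lceil\alpha T/4\rceil$. By (4), we have $h^2\ge4q\kappa$. Since $h<q$, this also gives $h\ge4\kappa$.

The set of uncorrupted rows of column $n$ is independent of $x_n$, and it has at least $2h$ elements with probability $1-o(1)$. Reveal the hidden symbols of $2h$ such rows one at a time. Whenever the new symbol equals that of an earlier unpaired row, pair the two rows. The unpaired rows then always carry distinct symbols.

Consider one of the last $h$ steps. If fewer than $\kappa$ pairs have been formed, at least $h-2\kappa\ge h/2$ earlier rows are unpaired. A new pair is then formed with conditional probability at least $h/(2q)$. Since $h^2/(2q)\ge2\kappa$, Chernoff's bound shows that the probability of ending with fewer than $\kappa$ pairs is at most
$$
\Pr\big[\mathrm{Bin}(h,h/(2q))<\kappa\big]\le e^{-\kappa/4}.
$$

The pairs formed are disjoint agreements of both $x_n$ and $y_n$. Outside the exceptional events of Steps 2 and 3, $\kappa$ of them define a term $V_{\mathcal P}$ of (5). This term contains $\mathrm{ev}(x_n)$ by (3). ∎

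## C Proof of Lemma 2

Words of $C^{*s}$ are evaluations of polynomials of degree at most $2smb$. Hence
$$
\dim C^{*s}\le\binom{2smb+m}m\le\big(e(2sb+1)\big)^m\le(7sb)^m .
$$

We turn to the dual distance. Let $r=u(b-1)$. For $B\subset\mathbb F_q^m$, let $\operatorname{rk}(B)$ be the rank of the evaluations at the points of $B$, viewed as linear forms on the polynomials of degree at most $r$. This is the rank function of a matroid. The closure of $B$ is the set of points whose evaluation lies in the span of those of $B$; it has the same rank as $B$.

*Step 1: a set of rank less than $b^u/2$ has fewer than $q^u$ points.* Let $|B|=q^u$, and let $\Lambda:\mathbb F_q^m\to\mathbb F_q^u$ be a uniformly random affine map. The images of two distinct points are independent and uniform. By Bonferroni's inequality, for every $w\in\mathbb F_q^u$,
$$
\Pr[w\in\Lambda(B)]\ge|B|q^{-u}-\binom{|B|}2q^{-2u}\ge\frac12 .
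$$
For some $\Lambda$, the set $\Lambda(B)$ therefore contains at least $b^u/2$ points of the grid $\{0,\dots,b-1\}^u$. Choose one preimage in $B$ for each of them. The Lagrange polynomials of the grid have degree at most $r$. Composing them with $\Lambda$ shows that the chosen points are independent. Thus $\operatorname{rk}(B)\ge b^u/2$.

*Step 2: small sets of sampled points have large rank.* We claim that, with probability at least $1-2q^{-2u}$,
$$
|B|\le(t+1)\operatorname{rk}(B)\quad\text{for all }B\subset\{p_1,\dots,p_n\}\text{ with }|B|<b^u/2. \tag{8}
$$
Suppose that $B$ violates (8), and let $h=\operatorname{rk}(B)$, so that $1\le h<b^u/2$. A basis of $B$ consists of $h$ sampled points whose closure contains at least $th$ other sampled points.

Fix the indices of these $h+th$ points, and reveal the first $h$. By Step 1, their closure $Z$ has fewer than $q^u$ points. Now reveal the others one by one. If all $k$ points revealed so far lie in $Z$, the next one does so with probability
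$$
\frac{|Z|-k}{q^m-k}\le q^{u-m}.
$$
Since $(m-2u)(t+1)+(u-m)t=-2u$, a union bound shows that (8) fails with probability at most
$$
\sum_{h\ge1}n^{(t+1)h}q^{(u-m)th}=\sum_{h\ge1}q^{-2uh}\le2q^{-2u}.
$$

*Step 3: interpolation.* Assume (8), and let $B$ be a set of fewer than $b^u/2$ sampled points. Edmonds' theorem [11] states that a finite set in a matroid can be partitioned into $k$ independent sets if and only if each of its subsets $B'$ satisfies $|B'|\le k\operatorname{rk}(B')$. We can therefore partition $B$ into independent sets $B_0,\dots,B_t$.

Fix $p\in B$ and $0\le i\le t$. For each $v\in B_i\setminus\{p\}$, independence provides a polynomial $f_v$ of degree at most $r$ that equals $1$ at $v$ and vanishes on the rest of $B_i$. Choose also an affine function $\ell_v$ with $\ell_v(v)=1$ and $\ell_v(p)=0$. The polynomial
$$
F_i=1-\sum_{v\in B_i\setminus\{p\}}f_v\ell_v
$$
equals $1$ at $p$ and vanishes on $B_i\setminus\{p\}$.

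The product $F_0\cdots F_t$ thus restricts to the indicator of $p$ on $B$. Its degree is at most $(t+1)(r+1)\le2tub=2mb$, so it defines a codeword. As $p$ is arbitrary, the restriction of $C$ to $B$ is onto. Hence $d(C)\ge b^u/2$. ∎

## D Proof of Lemma 1

The restriction of a uniform codeword to $d-1$ positions is uniform. The permutations and the noise preserve this property, which proves the first statement.

Replacing each $\pi_j$ by $\pi_j(\cdot+v_j)$, with $v$ uniform on $\mathbb F_q^n$, does not change the law of the key. Fix $\sigma$ and $\pi=(\pi_j)$. Let $C'$ be the code $C$ permuted by $\sigma$, and let $\psi=\varphi\circ\pi$.

A sample has the law of $\pi(c+v+\xi)$, where $c$ is uniform in $C'$ and the $\xi_j$ are independent, equal to $0$ with probability $1-\eta$ and uniform otherwise. Expand $\psi$ in the additive characters $\chi_w$ of $\mathbb F_q^n$. With $|w|$ denoting the Hamming weight, we get
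$$
\mathbb E_{P_{\rm key}}\varphi-\mathbb E_{P_0}\varphi=\sum_{w\in(C')^\perp\setminus\{0\}}\widehat\psi(w)(1-\eta)^{|w|}\chi_w(v).
$$
By Parseval's identity, the mean square over $v$ is at most $(1-\eta)^{2d}$.

Finally, consider the oracle that answers $\mathbb E_{P_0}\varphi$ whenever the tolerance allows it. Fix the randomness of the algorithm, and consider the $k$ queries that it makes when it receives these answers. By Markov's inequality and a union bound, all these answers are valid for $P_{\rm key}$, except with probability at most $k\tau^{-2}(1-\eta)^{2d}$. ∎
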